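# On the average-case tractability of global optimization for tensor product Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many function values are needed to minimize a centered Gaussian field on $[0,1]^d$ with expected error $\varepsilon$, when $d$ and $L=\log(1/\varepsilon)\ge2$ vary together. For the Wiener sheet, $(dL)^{C\log 2d}$ adaptively chosen values suffice, so there is no curse of dimension even at exponentially small errors. For $L\ge Cd^2$ the logarithm of the minimal number has exact order $\log L\cdot\log(2+d/\log L)$. For product Matérn models with nonincreasing weights, the minimal number is bounded above and below in terms of the cost of approximating the field, to accuracies that are only polynomially small in $d$ and $L$. This gives a necessary and sufficient condition on the weights for a bound polynomial in $d$ and $L$. The upper bounds are attained by a version of the P-algorithm. Only function evaluations are counted.

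**Keywords** Global optimization · Average-case complexity · Tractability · Wiener sheet · Statistical models · P-algorithm

## 1 Introduction

In the statistical approach to global optimization [1–3], the objective function is regarded as a path of a Gaussian field. The resulting algorithms can converge very fast in a fixed dimension, but much less is known about how their cost grows with the dimension. Calvin, Gimbutienė, Phillips and Žilinskas [4] proved the error bound $c_1\exp(-c_2\sqrt N)$ after $N$ evaluations of a $C^2$ function with a unique, interior, nondegenerate minimizer. Their bound starts at an $N$ that depends on the function, and $c_2$ decays at least exponentially with the dimension. They refer to the question of average-case tractability, Open Problem 87 in [5]. We take up that question for two standard models.

Let $f$ be a centered Gaussian field on $[0,1]^d$ with continuous paths and minimum $f^*$. An algorithm chooses points $x_1,x_2,\dots$ adaptively, measurably and possibly at random, and observes exact values. Put

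$$M_n=\min_{i\le n}f(x_i),\qquad \Delta_n=M_n-f^*.$$

Let $n(\varepsilon,d)$ be the least $n$ for which some algorithm has $\mathbf E\Delta_n\le\varepsilon$. Throughout, $L=\log(1/\varepsilon)\ge2$.

Early average-case upper bounds are due to Wasilkowski [6]. For Brownian motion, the best nonadaptive error has order $n^{-1/2}$ [7], while adaptive algorithms reach every polynomial rate [8]. There, $O(L^2)$ values in expectation give error $\varepsilon$ with high probability [9], and a lower bound appears in [10]. For smooth fields in a fixed dimension, a nearly exponential rate is proved in [11] under a regularity condition at the optimum. Bounds through global approximation numbers, such as [12], give polynomial rates for Matérn kernels. For the models considered here, we know of no earlier bound that is jointly subexponential in $d$ and $L$.

Our main result for the Wiener sheet is that $n(\varepsilon,d)\le(dL)^{C\log2d}$ for all $d$ and $L\ge 2$, and that

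$$\log n(\varepsilon,d)\asymp\log L\cdot\log\Big(2+\frac d{\log L}\Big)\qquad\text{for }L\ge Cd^2, \tag{1}$$

with absolute constants. For product Matérn fields with nonincreasing weights, we determine exactly when $n(\varepsilon,d)$ is polynomial in $d$ and $L$. This property is called exponential-convergence polynomial tractability [13].

In the worst case over a convex and symmetric class, minimization is as hard as uniform approximation to the same accuracy [14], and randomization improves the error by at most a polynomial factor in the number of values [15]. For our models the average case is different. Up to polynomial factors, error $\varepsilon$ in the minimum costs only as much as approximation to accuracy $(dL)^{-C}$.

The results have two limitations. We count function values only, and a direct implementation of the algorithm searches an exponentially large grid. Also, our lower bounds need $L\ge Cd\log2d$. In particular, we do not decide whether the Wiener sheet admits a bound polynomial in $d$ and $1/\varepsilon$.

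## 2 The algorithm

For $\nu>0$, let $r_\nu$ be the Matérn correlation function. It is the characteristic function of the probability density proportional to $(1+\omega^2)^{-\nu-1/2}$, and $r_{1/2}(t)=e^{-|t|}$. Let $\psi(t)$ be the function $\omega\mapsto e^{i\omega t}$ in the $L_2$ space of this density, regarded as a real Hilbert space. Then $\langle\psi(s),\psi(t)\rangle=r_\nu(s-t)$. For $u\in\mathbb R^d$ write

$$\psi(u)=\psi(u_1)\otimes\dots\otimes\psi(u_d).$$

In both of our models the covariance is $\langle\varphi(x),\varphi(y)\rangle$, where $\varphi(x)=v(x)\psi(u(x))$.

* *Wiener sheet.* The covariance is $\prod_i\min(x_i,y_i)$. Here $\nu=1/2$, $u_i(x)=\frac12\log(1/x_i)$ and $v(x)=e^{-\|u(x)\|_1}$. If some $x_i=0$, then $\varphi(x)=0$.
* *Product Matérn model.* Weights (inverse length scales) $\gamma_1\ge\gamma_2\ge\dots>0$ are fixed, and the covariance is $\prod_ir_\nu(\gamma_i(x_i-y_i))$. Here $u_i(x)=\gamma_ix_i$ and $v\equiv1$.

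The letters $c,C$ denote positive constants whose values may change. They are absolute for the Wiener sheet, and depend only on $\nu$ and $\gamma_1$ in the Matérn model.

For a finite set $S$ define $\sigma_S(x)=\operatorname{dist}(\varphi(x),\operatorname{span}\varphi(S))$. Given $t$ adaptive evaluations, $f(x)$ is normal, with a mean $\mu_t(x)$ and standard deviation $\sigma_t(x)=\sigma_{\{x_1,\dots,x_t\}}(x)$; see [16, Chap. 6].

The algorithm is given $\varepsilon$ and a budget $N$. With a sufficiently large constant $C_1$, set

$$J=\lceil C_1\log(d/\varepsilon)\rceil,\qquad z=\sqrt{5dJ},\qquad T=\{2^{-J},2\cdot2^{-J},\dots,1\}^d.$$

The steps are as follows.

1. Set $t=0$.
2. Among the points of $T$ not yet evaluated, let $x_{t+1}$ be the first that minimizes $\mu_t(x)-z\sigma_t(x)$.
3. Evaluate $f(x_{t+1})$ and increase $t$ by one.
4. If $t<\min(N,|T|)$, return to step 2.

This is the confidence bound rule [17]. It is also the P-algorithm, with the target level set so that the largest improvement probability equals $\Phi(-z)$; see [18]. Here $\Phi$ is the standard normal distribution function.

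We measure the cost of approximation by

$$D(\theta,d)=\min\Big\{\dim V:\ \sup_{x\in[0,1]^d}\operatorname{dist}(\varphi(x),V)\le\theta\Big\},$$

where $V$ ranges over linear subspaces. This is the number of linear measurements needed to make the conditional standard deviation at most $\theta$ everywhere. We also put

$$\Lambda(d,k)=k\log(2+d/k).$$

This function increases in $k$, and $\Lambda(d,ak)\le a\Lambda(d,k)$ for $a\ge1$.

**Theorem 1** *For the Wiener sheet, and all $d\ge1$ and $L\ge2$,*

$$\log n(\varepsilon,d)\le C\,\Lambda\big(d,\log(dL)\big).$$

*If $L\ge Cd\log2d$, then also*

$$\log n(\varepsilon,d)\ge c\,\Lambda\Big(d,\log\frac L{d\log2d}\Big).$$

**Theorem 2** *For the product Matérn model, and all $d\ge1$ and $L\ge2$,*

$$D\Big(C\sqrt{\tfrac{d\log2d}{L}},\,d\Big)\le n(\varepsilon,d)\le(dL)^C\,D\big((dL)^{-C},d\big).$$

In both theorems the upper bound is achieved by the algorithm above.

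**Corollary 1** *In the product Matérn model, $n(\varepsilon,d)$ is bounded by a polynomial in $d$ and $L$ if and only if*

$$\sum_j\gamma_j^p<\infty\quad\text{for some }0<p<2\min(\nu,1). \tag{2}$$

When $L\ge Cd^2$, the second arguments of $\Lambda$ in Theorem 1 both have order $\log L$. This gives (1).

## 3 Approximation error bounds

The first lemma replaces the nondegeneracy assumption of [4]. It holds for every centered Gaussian vector. It is related to isolation lemmas for random linear objectives [19], but we know of no earlier form of it. The proof is in Appendix A.

**Lemma 1** *Let $f$ be a centered Gaussian field on a set $T$ of $m$ points, with covariance $\langle\varphi(x),\varphi(y)\rangle$. Let $q\ge1$ be an integer and $\ell=q\log(8m)$. With probability at least $1-3\cdot2^{-q}$, there is a nonempty $S\subset T$ with $|S|\le\ell+2$ and*

$$\sigma_S(x)\le2500\,\ell^{3/2}\Big(f(x)-\min_Tf\Big)\qquad\text{for all }x\in T.$$

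The set $S$ depends on the path, and $\sigma_S$ is the distance defined in Sect. 2. To analyze the algorithm we need such an inequality with a small factor in place of $2500\,\ell^{3/2}$. The tensor product structure supplies this improvement at polynomial cost, wherever the approximation is already fairly good.

**Lemma 2** *Let $S\subset\mathbb R^d$ be finite and nonempty, let $\beta(u)=\operatorname{dist}(\psi(u),\operatorname{span}\psi(S))$, and let $0<\theta,\eta\le1/2$. There is a subspace $V$ with*

$$\dim V\le Cd\,|S|^3(d/\theta)^{1/\nu}\log(d/\eta)$$

*such that $\operatorname{dist}(\psi(u),V)\le\theta\beta(u)+\eta$ whenever $\beta(u)\le c_0\theta/d^2$. Here $c_0>0$ depends only on $\nu$.*

The remaining points are handled by Smolyak's construction [20]. Take nested subspaces $E_{i,0}\subset E_{i,1}\subset\cdots$ of the univariate space, with $E_{i,-1}=\{0\}$. Put $F_{i,j}=E_{i,j}\ominus E_{i,j-1}$ and

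$$V_s=\bigoplus_{j_1+\dots+j_d\le s}F_{1,j_1}\otimes\dots\otimes F_{d,j_d}.$$

Suppose that $e_{i,j}=\operatorname{dist}(\psi(u_i),E_{i,j})^2\to0$ as $j\to\infty$. Let $Y_1,\dots,Y_d$ be independent nonnegative integer variables with $\mathbf P(Y_i>j)=e_{i,j}$. Orthogonality and Markov's inequality give, for $\lambda>1$,

$$\operatorname{dist}(\psi(u),V_s)^2=\mathbf P\Big(\sum_iY_i>s\Big)\le\lambda^{-s}\prod_{i=1}^d\Big(1+(\lambda-1)\sum_{j\ge0}\lambda^je_{i,j}\Big). \tag{3}$$

**Lemma 3** *Let $\nu=1/2$, $k\ge1$ and $u^0\in\mathbb R^d$. There is a subspace $V$ with $\dim V\le e^{C\Lambda(d,k)}$ such that $\operatorname{dist}(\psi(u),V)\le e^{-k}$ whenever $\|u-u^0\|_1\le k$.*

Lemmas 2 and 3 are proved in Appendix B. For lower bounds we use the vertices of a cube.

**Lemma 4** *Let $r_\nu(t)=1-2p$ with $0<p<1/2$, and let $1\le k\le d$ be an integer. If $\dim V\le\frac12\binom dk$, then some $u\in\{0,t\}^d$ satisfies*

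$$\operatorname{dist}(\psi(u),V)^2\ge\frac12\binom dkp^k(1-p)^{d-k}.$$

*Proof* Let $\Sigma$ be the average, over the vertices $u$, of the orthogonal projections onto $\psi(u)$. It is the $d$th tensor power of an operator with nonzero eigenvalues $1-p$ and $p$. It therefore has the eigenvalue $p^k(1-p)^{d-k}$ with multiplicity $\binom dk$. If $\Pi$ projects onto $V$, the average squared distance is

$$\operatorname{tr}((I-\Pi)\Sigma)\ge p^k(1-p)^{d-k}\Big(\binom dk-\dim V\Big).\qquad\square$$

## 4 Proof of Theorems 1 and 2

The plan is as follows. Lemmas 1 and 2, together with a fixed coarse subspace, give a random subspace that approximates each $\varphi(x)$ to within a small fraction of

$$\Gamma(x)=f(x)-\min_Tf.$$

Lemma 5 shows that the algorithm needs few more steps than the dimension of this subspace, although it never constructs it. Lemma 6 gives the lower bounds, by placing a deep valley at a point that is still poorly predicted.

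We first bound the discretization error. Since $1-\cos y\le2|y|^{2\alpha}$ for $0<\alpha\le1$, we have

$$\|\psi(s)-\psi(t)\|^2\le C_\alpha|s-t|^{2\alpha}\qquad(s,t\in\mathbb R,\ \ 0<\alpha<\min(\nu,1)). \tag{4}$$

In both models, $\|\varphi(x)-\varphi(y)\|^2\le Cd\|x-y\|_\infty^{2\alpha}$ for a fixed $\alpha>0$. In the Matérn model this follows from (4) and the inequality $1-\prod_i a_i\le\sum_i(1-a_i)$ for $a_i\in[-1,1]$. For the Wiener sheet the left side is the volume of the symmetric difference of $[0,x]$ and $[0,y]$, which is at most $\|x-y\|_1$.

Let $\pi_j$ round each coordinate up to a positive multiple of $2^{-j}$. There are at most $2^{jd}$ increments $f(\pi_jx)-f(\pi_{j-1}x)$, so their maximum modulus has $L_2$ norm at most $Cd\sqrt j\,2^{-\alpha j}$. Summing over levels gives

$$\Big(\mathbf E\sup_x|f(x)-f(\pi_jx)|^2\Big)^{1/2}\le Cd\,2^{-\alpha j/2}. \tag{5}$$

Taking $j$ of order $\log2d$, and adding the maximum over that grid, gives

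$$(\mathbf E\|f\|_\infty^2)^{1/2}\le B:=C\sqrt{d\log2d},\qquad B\ge1.$$

Fix $C_1$ so that the right side of (5) is at most $\varepsilon/4$ for $j=J$, and so that $2B\sqrt{6\cdot2^{-J}}\le\varepsilon/2$. Write $R=dL\ge2$ and $m=|T|=2^{Jd}$. Then $J$, $z$ and $\log m$ are at most $R^C$.

**Lemma 5** *There is a constant $C_0$ with the following property, in both models. Let $V_0$ be a fixed subspace. Suppose that, with probability at least $1-2\cdot2^{-J}$, every $x\in T$ satisfies*

$$\operatorname{dist}(\psi(u(x)),V_0)\le R^{-C_0}\qquad\text{or}\qquad v(x)\le\frac{\Gamma(x)}{4z}. \tag{6}$$

*Then the algorithm with budget $N\ge R^C(1+\dim V_0)$ has expected error at most $\varepsilon$.*

*Proof* By a union bound, the inequalities

$$|f(x)-\mu_t(x)|\le z\sigma_t(x)\qquad(x\in T,\ 0\le t<m) \tag{7}$$

fail with probability at most $m^2e^{-z^2/2}\le2^{-J}$. Apply Lemma 1 with $q=J$, and put $K=2500\,\ell^{3/2}\le R^C$. Its conclusion, (6) and (7) hold together with probability at least $1-6\cdot2^{-J}$. We work on this event.

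Set

$$\theta=\frac1{8zK},\qquad\eta=\frac\varepsilon{32z},\qquad\beta_0=\frac{c_0\theta}{d^2},$$

and choose $C_0$ so that $R^{-C_0}\le\theta\beta_0$. Apply Lemma 2 to $u(S)$, and let $V$ be the sum of the resulting subspace and $V_0$. Then $\dim V\le D:=\dim V_0+\lceil R^C\rceil$. We claim that

$$\operatorname{dist}(\varphi(x),V)\le\frac{\Gamma(x)}{4z}\qquad\text{if }x\in T\text{ and }\Gamma(x)>\varepsilon/4. \tag{8}$$

Write $\beta=\beta(u(x))$, so that $v(x)\beta=\sigma_S(x)\le K\Gamma(x)$. There are three cases.

* If $\beta\le\beta_0$, the distance is at most $\theta v(x)\beta+\eta\le\Gamma(x)/(4z)$.
* If $\beta>\beta_0$ and the first alternative in (6) holds, it is at most $v(x)\theta\beta_0\le\Gamma(x)/(8z)$.
* If the second alternative holds, it is at most $\|\varphi(x)\|=v(x)\le\Gamma(x)/(4z)$.

Now suppose that $\Gamma(x_t)>\varepsilon/4$ for all $t\le n$. Then the minimizer on $T$ is available at each of these steps. The selection rule and (7) give

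$$\Gamma(x_t)\le2z\,\sigma_{t-1}(x_t).$$

Put $a_t=\varphi(x_t)/\sigma_{t-1}(x_t)$. Then $\|a_t\|\le8z/\varepsilon$, and $\operatorname{dist}(a_t,V)\le1/2$ by (8).

We use the determinant argument of [21]. By Gram–Schmidt orthogonalization, the Gram matrix of $a_1,\dots,a_n$ has determinant 1. Its trace is at most $n(8z/\varepsilon)^2$. Its eigenvalues after the $D$ largest have sum at most $\sum_t\operatorname{dist}(a_t,V)^2\le n/4$. If $n\ge2D$, the arithmetic–geometric mean inequality gives

$$1\le\Big(\frac nD\Big(\frac{8z}\varepsilon\Big)^2\Big)^D\Big(\frac n{4(n-D)}\Big)^{n-D}\le\Big(\frac nD\Big(\frac{8z}\varepsilon\Big)^2\Big)^D2^{-n/2}.$$

Hence $n\le CD\log(8z/\varepsilon)$ in all cases.

On our event, the algorithm therefore finds a point with $\Gamma\le\varepsilon/4$ within the stated budget. Off the event we use $\Gamma\le2\|f\|_\infty$. By (5) and the Cauchy–Schwarz inequality, the expected error is at most

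$$\frac\varepsilon4+\frac\varepsilon4+2B\sqrt{6\cdot2^{-J}}\le\varepsilon.\qquad\square$$

**Lemma 6** *In both models there is a constant $C_2$ such that $n(\varepsilon,d)\ge D(\theta,d)$ for $\theta=C_2\sqrt{d\log(2d)/L}$.*

*Proof* We may assume $\theta<1$, since otherwise $D(\theta,d)=0$. Consider any algorithm with $n<D(\theta,d)$ evaluations. Some point $y$ has $\sigma_n(y)>\theta$. By continuity we can take the first such point in a fixed countable dense set, so that $y$ is determined by the observations.

Both $\mathbf E|\mu_n(y)|$ and $\mathbf E|M_n|$ are at most $B$. Thus $\mu_n(y)-M_n\le4B$ with probability at least $1/2$. Given the observations, $f(y)\le\mu_n(y)-5B$ with probability at least $\Phi(-5B/\theta)$. When both events occur, $\Delta_n\ge B\ge1$. Hence

$$\mathbf E\Delta_n\ge\tfrac12\Phi(-5B/\theta)\ge\exp(-CB^2/\theta^2)>\varepsilon$$

if $C_2$ is large enough. $\square$

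*Proof of Theorem 2* The lower bound is Lemma 6. For the upper bound, apply Lemma 5 with a subspace $V_0$ that attains $D(R^{-C_0},d)$. Since $v\equiv1$, the first alternative in (6) always holds. $\square$

*Proof of Theorem 1* For the upper bound we construct $V_0$. The range of $u$ is now unbounded, and we show that only a few small balls in it matter.

Let $Q=\lceil CJ\rceil\ge2$ with a large constant $C$. Scan $T$ in order of decreasing $v$. Call $x$ a *center* if $\|u(x)-u(y)\|_1>\log Q$ for every earlier center $y$. Stop when $Q$ centers have been found or $T$ is exhausted. Put

$$k=\max\{\log(8zQ),\ C_0\log R\}\le C\log R.$$

Let $V_0$ be the sum of the subspaces given by Lemma 3 at the centers. If there are fewer than $Q$ centers, every point of $T$ satisfies the first alternative in (6).

Otherwise let $v_*$ be the value of $v$ at the last center. We have $v_*<1$, because only $(1,\dots,1)$ has $v=1$. Every $x\in T$ with $v(x)>v_*$ is within distance $\log Q$ of a center, in the $u$ coordinates.

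Suppose next that $v_*/(5z)<v(x)\le v_*$. Increase the coordinates of $x$ one grid step at a time, until reaching a point $x'$ with $v(x')>v_*$. Each step multiplies $v$ by at most $\sqrt2$, so

$$\|u(x)-u(x')\|_1=\log\frac{v(x')}{v(x)}\le\log(8z).$$

Thus all points with $v(x)>v_*/(5z)$ satisfy the first alternative in (6).

The normalized values $f(y)/v(y)$ at the centers have pairwise correlations below $1/Q$. Slepian's inequality [22] states that, for a centered Gaussian vector with unit variances, the probability that all coordinates exceed a given level is nondecreasing in the correlations. Compare with the variables

$$\sqrt{1-1/Q}\,\xi_j+\xi_0/\sqrt Q,\qquad1\le j\le Q,$$

where the $\xi_j$ are independent standard normal. If all these exceed $-1$ and $\xi_0\le\sqrt Q$, then $\xi_j>-3$ for all $j\ge1$. Hence

$$\mathbf P\Big(\min_Tf>-v_*\Big)\le\Phi(-\sqrt Q)+\Phi(3)^Q\le2^{-J}.$$

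Combine this with (7) for $t=0$. With probability at least $1-2\cdot2^{-J}$, every $x\in T$ with $v(x)\le v_*/(5z)$ satisfies

$$\Gamma(x)\ge v_*-zv(x)\ge4zv(x),$$

which is the second alternative in (6). Lemma 5 now gives

$$n(\varepsilon,d)\le R^C\big(1+Qe^{C\Lambda(d,k)}\big).$$

Since $\Lambda(d,\log R)\ge\log2\cdot\log R$, the upper bound follows.

For the lower bound we need two estimates of $D$. First let $1\le k\le d/4$ be an integer, and apply Lemma 4 with $p=k/d$. On the vertices, $v\ge(1-2p)^d\ge e^{-4k}$. Also $\binom dkp^k\ge1$ and $(1-p)^{d-k}\ge e^{-k}$. Since $e^{-4k}(e^{-k}/2)^{1/2}>e^{-5k}$,

$$D(e^{-5k},d)>\tfrac12\tbinom dk\ge\tfrac12(d/k)^k. \tag{9}$$

Second, let $\theta<1$ and let $V$ attain $D=D(\theta,d)\ge1$. Consider the $2D$ increments of $t\mapsto\varphi(t,1,\dots,1)$ over equal subintervals of $[0,1]$. They are orthogonal, with squared norm $1/(2D)$. One of them has squared distance at least $1/(4D)$ from $V$, and each has distance at most $2\theta$. Therefore

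$$D(\theta,d)\ge\frac1{16\theta^2}. \tag{10}$$

Let $\kappa=\log(L/(d\log2d))$ and $k=\lfloor\kappa/20\rfloor$. By hypothesis $\kappa$ exceeds a large constant. Thus $k\ge1$, and the $\theta$ of Lemma 6 is at most $e^{-\kappa/4}\le e^{-5k}$.

If $k\le d/4$, then (9) gives $\log n(\varepsilon,d)\ge\frac k2\log(d/k)$. If $k>d/4$, then (10) gives $\log n(\varepsilon,d)\ge7k$. In both cases $\log n(\varepsilon,d)\ge c\Lambda(d,k)$. Since $\kappa\le40k$, this completes the proof. $\square$

## 5 Examples

**The Wiener sheet.** Theorem 1 gives $n(\varepsilon,d)\le(dL)^{C\log2d}$. Consequently, for $N\ge\exp(C\log^22d)$, a budget of $N$ values achieves

$$\mathbf E\Delta_N\le\exp\big(-N^{c/\log2d}\big).$$

The order $1/\log d$ of the exponent cannot be improved uniformly in $N$. Indeed, by (1), $\log n(\varepsilon,d)\asymp\log d\cdot\log L$ for $Cd^2\le L\le e^{\sqrt d}$. In particular, $n(\varepsilon,d)=d^{\Theta(\log d)}$ at $L=Cd^2$, so no bound polynomial in $d$ and $L$ exists. Exponents of order $1/\log d$ are known in preasymptotic tensor product approximation [23]. There the error is a power of $N$, while here its logarithm is.

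**Weights that satisfy (2).** We prove sufficiency in Corollary 1. Constants may now depend on the whole weight sequence. Choose $\alpha$ with $p<2\alpha<2\min(\nu,1)$, and let

$$E_{i,j}=\operatorname{span}\{\psi(t):t\in2^{-j}\mathbb Z\cap[0,\gamma_i]\}.$$

By (4),

$$e_{i,j}\le C\min(\gamma_i,2^{-j})^{2\alpha}\le C\gamma_i^p\,2^{-j(2\alpha-p)}.$$

With $\lambda=2^{\alpha-p/2}$, the right side of (3) is at most $\lambda^{-s}\prod_i(1+C\gamma_i^p)\le C\lambda^{-s}$.

The space $E_{i,j}$ uses $\lfloor\gamma_i2^j\rfloor\le\gamma_i^24^j$ nonzero nodes. Hence

$$\dim V_s\le8^s\prod_i\sum_j8^{-j}\dim F_{i,j}\le8^s\prod_i(1+2\gamma_i^2)\le C8^s.$$

Thus $D(\theta,d)\le C\theta^{-C}$ for all $d$, and Theorem 2 gives $n(\varepsilon,d)\le(dL)^C$. For instance, when $\nu=5/2$, the weights $\gamma_j=j^{-a}$ satisfy (2) exactly when $a>1/2$.

**Weights that violate (2).** We prove necessity. Put $\bar\nu=\min(\nu,1)$. For $0<t\le\gamma_1$ we have

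$$1-r_\nu(t)\ge ct^{2\bar\nu}.$$

To see this, integrate $1-\cos\omega t$ against the spectral density, over $[1/t,2/t]$ if $\nu\le1$ and over $[0,1/\gamma_1]$ if $\nu>1$.

Fix an integer $k\ge1$. Since (2) fails, $\gamma_d^{2\bar\nu}\ge d^{-1-1/(4k)}$ for infinitely many $d$. For large such $d$, continuity gives a $t\in(0,\gamma_d]$ with $r_\nu(t)=1-2p$, where $p=d^{-1-1/(2k)}$. The weights are nonincreasing, so $\{0,t\}^d$ lies in the range of $u$.

The lower bound in Lemma 4 is at least $c_kd^{-1/2}$, with $c_k>0$ depending on $k$. For $L=d^2$, the quantity $\theta^2$ in Lemma 6 is $C_2^2\log(2d)/d$, which is eventually smaller. Hence

$$n(e^{-d^2},d)>\tfrac12\tbinom dk$$

for infinitely many $d$. Since $k$ is arbitrary, Corollary 1 is proved.

## Appendix A

This appendix proves Lemma 1. We may identify points with equal $\varphi$, and assume that at least two points remain. Write $f(x)=\langle g,\varphi(x)\rangle$, with $\varphi(x)\in\mathbb R^m$ and $g$ standard normal.

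Let $\mathbf G$ be the standard Gaussian measure on the pairs $w=(g,\xi)\in\mathbb R^m\times\mathbb R^q$. Put

$$\Omega=\{w:\xi_1,\dots,\xi_q\ge0\},\qquad\rho(w)=\frac1q\sum_i\xi_i.$$

Under the probability measure $\mathbf P=2^q\,\mathbf G|_\Omega$, the vector $g$ is standard normal. The auxiliary function $\rho$ stands in for a constant, so that all the cells below are cones.

**The subdivision.** The cells of generation 0 are the closed convex cones

$$\{w\in\Omega:f(y)\ge f(x)\text{ for all }y\in T\},\qquad x\in T.$$

They cover $\Omega$ and overlap in null sets. A cell $\mathcal C$ is *small* if $\mathbf G(\mathcal C)<e^{-\ell}$. Small cells are not subdivided.

Let $\mathcal C$ be a cell that is not small, and let $x$ be the point associated with its ancestor in generation 0. Let $b\in\mathcal C$ be its barycenter under $\mathbf G$. Jensen's inequality gives

$$e^{\|b\|^2}\le\frac1{\mathbf G(\mathcal C)}\int_{\mathcal C}e^{\langle b,w\rangle}\,d\mathbf G\le e^{\ell+\|b\|^2/2},$$

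so $\|b\|^2\le2\ell$.

For $y\ne x$, the linear function $s_y(w)=\langle g,\varphi(y)-\varphi(x)\rangle$ is not identically zero, and on $\mathcal C$ it equals $f(y)-\min_Tf\ge0$. Hence $s_y(b)>0$. Define

$$h(w)=\min_{y\ne x}\frac{s_y(w)}{s_y(b)},\qquad a=\frac1{12\ell},\qquad\tau=\frac a{4\sqrt{2\ell}}.$$

The *core* of $\mathcal C$ is $\{w\in\mathcal C:h(w)>\tau\rho(w)\}$. Its *children* are the sets

$$\Big\{w\in\mathcal C:\ h(w)=\frac{s_y(w)}{s_y(b)}\le\tau\rho(w)\Big\},$$

one for each distinct function $s_y/s_y(b)$. They are closed convex cones and overlap in null sets. Together with the core they cover $\mathcal C$.

**The children have at most half of the measure.** Since $\mathcal C$ is a convex cone, $\mathcal C+ab\subset\mathcal C\cap\{h\ge a\}$. By Jensen's inequality,

$$\mathbf G(\mathcal C+ab)=\int_{\mathcal C}e^{-a\langle b,w\rangle-a^2\|b\|^2/2}\,d\mathbf G\ge\mathbf G(\mathcal C)\,e^{-3a\ell}\ge\tfrac34\mathbf G(\mathcal C).$$

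On $\mathcal C$ the function $\rho$ is nonnegative, with mean $\rho(b)\le\sqrt{2\ell}$. By Markov's inequality, $\rho<4\sqrt{2\ell}$ on at least three quarters of $\mathcal C$. Points with $h\ge a$ and $\rho<4\sqrt{2\ell}$ belong to the core. The core therefore has at least half of the measure of $\mathcal C$.

**Most points lie in a core.** We discard three events, each of $\mathbf P$-probability at most $2^{-q}$.

1. The point $w$ lies in a cell of generation $q$. The bound follows from the preceding step.
2. The point $w$ lies in a small cell of an earlier generation. There are at most $2m^q$ such cells, so their total probability is at most $2^q\cdot2m^qe^{-\ell}\le2^{-q}$.
3. We have $\rho(w)\le1/6$. The density of $\xi$ under $\mathbf P$ is at most 1, so this has probability at most $(q/6)^q/q!\le2^{-q}$.

Outside these events, $w$ lies in the core of a cell $\mathcal C$ that is not small, and $\rho(w)>1/6$. With the $x$ and $b$ of that cell,

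$$s_y(b)\le\frac6\tau\Big(f(y)-\min_Tf\Big)\qquad(y\ne x). \tag{11}$$

**The set $S$.** Start with $S=\{x\}$. As long as some $y\ne x$ has $\sigma_S(y)>6s_y(b)$, add it to $S$. Suppose that $y_1,\dots,y_n$ are added, with $n\ge1$, and let $\delta_i$ be the value of $\sigma_S(y_i)$ just before $y_i$ is added.

The vector $\varphi(y_i)-\varphi(x)$ has distance at least $\delta_i$ from the span of the earlier differences. Under $\mathbf G$, the Gaussian vector $(s_{y_i}/\delta_i)_{i\le n}$ thus has covariance determinant at least 1. Its density is at most $(2\pi)^{-n/2}$.

On $\mathcal C$ its coordinates are nonnegative, and their sum has mean less than $n/6$. So on at least half of $\mathcal C$ it lies in a simplex of volume $(n/3)^n/n!$. Therefore

$$\tfrac12e^{-\ell}\le(2\pi)^{-n/2}\frac{(n/3)^n}{n!}\le\Big(\frac e{3\sqrt{2\pi}}\Big)^n\le e^{-n}.$$

Hence $n\le\ell+1$ and $|S|\le\ell+2$. When the selection stops, $\sigma_S(y)\le6s_y(b)$ for all $y\ne x$, and $\sigma_S(x)=0$. The lemma follows from (11), because $36/\tau\le2500\,\ell^{3/2}$. $\square$

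## Appendix B

*Proof of Lemma 2* **One variable.** For a finite nonempty $X\subset\mathbb R$, put $\beta_X(t)=\operatorname{dist}(\psi(t),\operatorname{span}\psi(X))$. We use two standard estimates. The first is

$$\beta_X(t)\ge c_1\min(1,\operatorname{dist}(t,X))^\nu. \tag{12}$$

To prove it, suppose that $h=\min(1,\operatorname{dist}(t,X))>0$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. By Fourier inversion, $\chi((s-t)/h)=\langle w,\psi(s)\rangle$ for a vector $w$ with

$$\|w\|^2=C\int h^2|\hat\chi(h\omega)|^2(1+\omega^2)^{\nu+1/2}\,d\omega\le Ch^{-2\nu}.$$

This vector is orthogonal to $\psi(X)$ and has $\langle w,\psi(t)\rangle=1$, which gives (12).

The second estimate is that, on an interval of length $h$, the vectors $\psi(t)$ lie within $Ch^\nu$ of a subspace of dimension $r=\lfloor\nu\rfloor+1$. Indeed, Lagrange interpolation of $t\mapsto e^{i\omega t}$ at $r$ equally spaced nodes has error at most $C\min(1,|\omega h|^r)$, and

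$$\int\min(1,|\omega h|^{2r})\,|\omega|^{-2\nu-1}\,d\omega=Ch^{2\nu}.$$

Now let $0<\theta',\eta'\le1/2$, and put $M=\lceil C\theta'^{-1/\nu}\rceil$ and $j_0=\lceil C\log(1/\eta')\rceil$. For each $y\in X$ and $0\le j\le j_0$, divide $[y-2^{-j},y+2^{-j}]$ into $2M$ equal intervals. Let $E$ be the sum of the corresponding subspaces, so that

$$\dim E\le C|X|\theta'^{-1/\nu}\log(1/\eta').$$

If $\beta_X(t)<c_1$, then $\operatorname{dist}(t,X)<1$. Take the largest $j\le j_0$ with $\operatorname{dist}(t,X)\le2^{-j}$. The distance from $\psi(t)$ to $E$ is at most $C(2^{-j}/M)^\nu$. If $j=j_0$, this is at most $\eta'$. Otherwise $\operatorname{dist}(t,X)>2^{-j-1}$, and it is at most $\theta'\beta_X(t)$ by (12). Thus

$$\operatorname{dist}(\psi(t),E)\le\theta'\beta_X(t)+\eta'\qquad\text{if }\beta_X(t)<c_1. \tag{13}$$

**Several variables.** The following construction is modeled on cross approximation and tangent spaces for tensor trains [24, 25]. For $A\subset\{1,\dots,d\}$ put

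$$\psi_A(u)=\bigotimes_{i\in A}\psi(u_i),\qquad U_A=\operatorname{span}\psi_A(S),$$

with $\psi_\emptyset=1$ and $U_\emptyset=\mathbb R$. Taking the inner product with the unit vector $\psi_{A^c}(u)$ in the factors outside $A$ is a linear contraction. It maps $\psi(u)$ to $\psi_A(u)$, and maps $\operatorname{span}\psi(S)$ into $U_A$. Hence

$$\operatorname{dist}(\psi_A(u),U_A)\le\beta(u)\qquad\text{for every }A. \tag{14}$$

Let $E_i$ be the subspace in (13) for the set of $i$th coordinates of $S$, with $\theta'=\theta/(2d)$ and $\eta'=\eta/d$. Define

$$V=\sum_{i=1}^dU_{<i}\otimes(E_i+U_{\{i\}})\otimes U_{>i}.$$

Its dimension is at most $|S|^2\sum_i(|S|+\dim E_i)$, which is within the stated bound.

Fix $u$, write $\beta=\beta(u)$, and let $\Pi_i$ project onto $U_{\le i}$. Starting from $a_0=1$, define

$$a_i=\Pi_i\big(a_{i-1}\otimes\psi(u_i)\big),\qquad b_i=(I-\Pi_i)\big(a_{i-1}\otimes\psi(u_i)\big).$$

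Then $\|a_i\|\le1$. By (14) and induction, $\|a_i-\psi_{\le i}(u)\|\le i\beta$ and $\|b_i\|\le i\beta$. Telescoping gives

$$\psi(u)=a_d+\sum_{i=1}^db_i\otimes\psi_{>i}(u).$$

Replace each $\psi_{>i}(u)$ by its projection $w_i$ onto $U_{>i}$. By (14), the total change has norm at most $\sum_ii\beta^2\le d^2\beta^2$. Next,

$$b_i\otimes w_i=a_{i-1}\otimes\psi(u_i)\otimes w_i-a_i\otimes w_i.$$

The second term belongs to $V$, and so does $a_d$, because $U_{\le i}\subset U_{<i}\otimes U_{\{i\}}$. The first term is within $\operatorname{dist}(\psi(u_i),E_i)$ of $V$. Therefore

$$\operatorname{dist}(\psi(u),V)\le d^2\beta^2+\sum_i\operatorname{dist}(\psi(u_i),E_i).$$

Take $c_0=\min(c_1,1/2)$. If $\beta\le c_0\theta/d^2$, the first term is at most $\theta\beta/2$. By (13) and (14), the sum is at most $\theta\beta/2+\eta$. $\square$

*Proof of Lemma 3* By stationarity we may take $u^0=0$. Put $h=\min(1,k/d)$. In every coordinate use the nested spaces

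$$E_j=\operatorname{span}\{\psi(t):t\in h2^{-j}\mathbb Z,\ |t|\le j\},\qquad j\ge0.$$

They satisfy $\dim E_j\le2j2^j/h+1\le(5/h)^j$.

The squared distance from $\psi(t)$ to the span of $\psi(s)$ is $1-e^{-2|t-s|}\le2|t-s|$. Hence $e_{i,j}\le2|u_i|$ for all $j$, and $e_{i,j}\le2h2^{-j}$ for $j>|u_i|$. With $\lambda=\sqrt2$, the $i$th factor in (3) is at most

$$1+2|u_i|\,2^{(|u_i|+1)/2}+2h\le e^{4|u_i|+2h}.$$

If $\|u\|_1\le k$ and $s=\lceil24k\rceil$, it follows that

$$\operatorname{dist}(\psi(u),V_s)^2\le2^{-s/2}e^{6k}\le e^{-2k}.$$

Finally,

$$\dim V_s\le\binom{s+d}s(5/h)^s\le\Big(\frac{5e}h\Big(1+\frac ds\Big)\Big)^s\le e^{C\Lambda(d,k)}.\qquad\square$$
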